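# The Limits of Closed-Form Solutions in Zero-Sum Games under Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Fu and Teo solve two games between a firm and Adverse Nature. One has $n$ supply sources and a known mean and variance, and the other has one source and a known mean and $t$-th moment. We determine how far their closed forms extend. In the regime where Adverse Nature plays one positive demand on each piece of the payoff function and the dual function is convex, we compute the exact algebraic degree of the robust capacities and of the value of the game. With the first $k$ moments, $2\le k\le n+1$, the degree is $k!\,S(n,k-1)$, where $S$ is a Stirling number of the second kind. With the mean and a moment of rational order $t=a/b>1$ in lowest terms, it is $ab(a-b)^{n-1}$. In both models the Galois group is the full symmetric group. Hence, once the degree exceeds four, no formula exists in radicals, elementary functions, antiderivatives and roots of polynomials of lower degree. For every $n\ge2$ and $k\ge3$, there is an open set of data on which any such formula needs a root of a polynomial of degree at least $6(2^{n-1}-1)$.

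**Key words:** distributionally robust optimization, option contracts, higher moments, algebraic degree, Galois group

## 1. Introduction

A firm that cannot estimate its demand distribution can often estimate a few moments. Scarf (1958) turned the first two into an order quantity by a formula with one square root. Firms that use several suppliers, or that also know something about skewness and tails, would like a formula of the same kind.

Li, Fu and Teo (n.d.), hereafter LFT, give reason to hope for one. They solve the max-min problem from the side of Adverse Nature and never derive the firm's worst-case objective. With mean and variance, they obtain the robust capacities of any number of sources, again with one square root. With one source, they replace the variance by the $t$-th moment and express the solution through a root of a scalar equation. Their Section 6.1 notes that the analysis extends to more moments.

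We ask whether the closed forms extend too. The difficulty of the worst-case objective does not settle this, because LFT show that the equilibrium can be much simpler than that objective. A lower bound must concern the equilibrium itself. We prove such a bound, and it is exact in the regime that generalizes LFT's solution.

### 1.1. Literature Review

For a single order quantity, moment bounds of orders three and four involve cubic and quartic equations (Jansen et al. 1986, Zuluaga et al. 2009). The work closest to our question is Das et al. (2021). For the single-source model with the mean and $t$-th moment, they appeal to the Abel–Ruffini theorem to argue that a closed form for the worst-case objective is unlikely. That argument does not establish impossibility for the objective or its maximizer. Guo et al. (2022) give a semi-closed form for the objective.

Adverse Nature's problem with several sources is a worst-case spectral risk problem. Li (2018) solves such problems under two moments, and Cornilly et al. (2018) study more general moment spaces. Li et al. (2026, Remark 2) give stationarity conditions under the first $k$ moments. Our system (2.3) is a condition of this known type.

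Bajaj (1988) used Galois theory to rule out formulas for geometric optimization problems. Nie and Ranestad (2009) computed the algebraic degree of polynomial programs with generic coefficients. Our constraints are weighted power sums sharing the same weights, which form the Vandermonde mappings of Arnold (1986). For such special constraints, the generic formula is only an upper bound, and it does not identify the Galois group. To identify the group, we follow Harris (1979) and prove double transitivity together with the presence of a transposition.

### 1.2. Our Contributions

- For the first $k\le n+1$ moments, we determine the degree and Galois group of every regular equilibrium, as defined in Section 2.2 (Theorem 1). The degree is 2 for all $n$ when $k=2$, and it is exponential in $n$ for each fixed $k\ge3$.
- For every $n\ge2$ and $k\ge3$, we exhibit an open set of data without a closed form (Theorem 2).
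- For the mean and a rational $t$-th moment, we determine the degree and Galois group of every regular equilibrium (Theorem 3). Radicals suffice exactly when $t=2$, or when $n=1$ and $t\in\{3,4\}$.

Section 2 sets up the game. Sections 3 and 4 treat the two kinds of moment information. Section 5 discusses the scope of the results, and Section 6 concludes. The proofs are in the Online Appendix.

## 2. The Model

### 2.1. The Firm's Perspective

We use LFT's capacity model. Source $i$ has reservation cost $c_i$ and processing cost $r_i$, and the selling price is $p$. Put $N=n+1$, $r_N=p$ and $c_N=0$, and assume $r_1<\dots<r_N$. Define
$$\alpha_i=1-\frac{c_i-c_{i+1}}{r_{i+1}-r_i}\quad(1\le i\le n),\qquad \alpha_0=0,\quad\alpha_N=1,\qquad\beta_i=\alpha_i-\alpha_{i-1}.$$
As in LFT, all $\beta_i$ are positive. The costs and the pair $(r,\beta)$ are rational functions of each other.

Let $Q_i$ be the total capacity of the first $i$ sources, so that $0\le Q_1\le\dots\le Q_n$. At demand $\theta$, the firm earns
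$$Z(\theta|\mathbf Q)=\sum_{i=1}^n(r_{i+1}-r_i)\big[\min(\theta,Q_i)-(1-\alpha_i)Q_i\big].\tag{2.1}$$
The orders of the known moments form a set $E$, which is either $\{1,\dots,k\}$ with $k\ge2$ or $\{1,t\}$ with $t>1$. The ambiguity set $\Omega$ consists of the distributions $F$ on $[0,\infty)$ with $\int\theta^e\,dF=m_e$ for $e\in E$. The value of the game is
$$Z^*=\max_{\mathbf Q}\ \inf_{F\in\Omega}\int Z(\theta|\mathbf Q)\,dF(\theta).\tag{2.2}$$
We call the price, costs and moments the *data*.

### 2.2. Adverse Nature's Perspective

In LFT's equilibrium, Adverse Nature puts mass $\beta_i$ on one demand $x_i$ in the $i$-th piece of the payoff. The shadow prices define a function $P\in\operatorname{span}\{\theta^e:e\in E\}$. The tangent and moment conditions are
$$P'(x_i)=r_i\quad(1\le i\le N),\qquad\sum_{i=1}^N\beta_ix_i^e=m_e\quad(e\in E).\tag{2.3}$$

**Definition 1.** The data are *regular* if (2.3) has a solution with $0<x_1<\dots<x_N$ and with $P$ in the interior of the cone of functions in this span that are convex on $[0,\infty)$.

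For $E=\{1,2\}$, this is the strict form of LFT's assumption that the lowest demand is nonnegative. The next lemma is the usual verification argument.

**Lemma 1.** *If $N\ge|E|$, the regular data form a nonempty open set. On this set, the robust capacity vector is unique and*
$$Q_i^*=\frac{u_{i+1}-u_i}{r_{i+1}-r_i},\qquad Z^*=pm_1-\sum_{i=1}^N\beta_ir_ix_i,\qquad\text{where }u_i=r_ix_i-P(x_i).\tag{2.4}$$

### 2.3. Closed Forms

Let $K_0$ be the field of rational functions of the data with complex coefficients. The *degree* and *Galois group* of an algebraic function of the data are those of its minimal polynomial over $K_0$. We write $\mathfrak S_D$ and $\mathfrak A_D$ for the symmetric and alternating groups. Since we seek lower bounds, we admit a generous class of formulas.

**Definition 2.** A function has a *closed form of order $j$* on an open set if, on some nonempty open subset, it lies in the last member of a chain $K_0\subset K_1\subset\dots\subset K_s$ of fields of meromorphic functions. Each step adjoins one of the following to the preceding field:

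1. a radical of an element;
2. the exponential of an element;
3. a function whose first partial derivatives lie in that field;
4. a root of a polynomial of degree at most $j$ over that field.

Order 1 already allows all nested radicals, logarithms, trigonometric functions and the normal distribution function. A *section* of a group is a quotient of a subgroup. The following fact is classical in substance (see Khovanskii 2014).

**Lemma 2.** *Let $D\ge5$. If the Galois group of an algebraic function has $\mathfrak A_D$ as a section, then the function has no closed form of order $D-1$.*

## 3. The First $k$ Moments

### 3.1. The Exact Degree

Let $S(n,j)$ be the number of partitions of $n$ objects into $j$ nonempty blocks.

**Theorem 1.** *Let $E=\{1,\dots,k\}$ with $2\le k\le n+1$. Near any regular data, each of $Z^*,Q_1^*,\dots,Q_n^*$ is an algebraic function of degree*
$$D=k!\,S(n,k-1),$$
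*with Galois group $\mathfrak S_D$. If $k\ge3$, the least order of a closed form for any of these functions is exactly $D$.*

LFT's single square root corresponds to the identity $S(n,1)=1$. Adding the third moment changes the degree from 2 to $6(2^{n-1}-1)$.

**Table 1. Degree of the regular equilibrium**

| Sources $n$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|
| 2 | 2 | 6 | – | – |
| 3 | 2 | 18 | 24 | – |
| 4 | 2 | 42 | 144 | 120 |
| 5 | 2 | 90 | 600 | 1,200 |
| 10 | 2 | 3,066 | 223,920 | 4,092,600 |

To see where the Stirling numbers come from, let the mass of one demand point tend to zero. In a complex solution of (2.3), that point may stay bounded, and it then has $k-1$ possible positions. It may instead escape to infinity in one of $k$ directions and absorb the highest moment. These alternatives give the two terms of the Stirling recurrence.

The obstruction already appears for small rational data.

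**Example 1.** Let $p=12$, $(c_1,r_1)=(4,0)$ and $(c_2,r_2)=(1,6)$. Let demand have mean 2, variance 1 and skewness $1/2$. Then
$$Z^*=16-\frac{60+52v-5v^3}{20-v^2}\approx11.534,$$
where $v\approx3.428$ is a root of
$$v^6-18v^4-28v^3+96v^2+240v+40.\tag{3.1}$$
The number $Z^*$ has degree 6 and Galois group $\mathfrak S_6$ over $\mathbb Q$. It cannot be written in radicals.

### 3.2. Arbitrarily Many Moments

When $k>n+1$, one point per piece cannot match general moments. The lower bound nevertheless persists.

**Theorem 2.** *Let $n\ge2$, $k\ge3$ and $E=\{1,\dots,k\}$. Put*
$$D=\max_{3\le j\le\min(k,n+1)}j!\,S(n,j-1)\ \ge\ 6(2^{n-1}-1).$$
*There is a nonempty open set of data on which $\mathbf Q^*$ is unique and none of $Z^*,Q_1^*,\dots,Q_n^*$ has a closed form of order $D-1$.*

## 4. The First and $t$-th Moment

We now combine LFT's two models by taking $n$ sources and $E=\{1,t\}$. Equation (2.4) becomes
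$$Q_i^*=\frac{t-1}{t}\cdot\frac{x_{i+1}^t-x_i^t}{x_{i+1}^{t-1}-x_i^{t-1}}.\tag{4.1}$$
This is their order quantity when $n=1$ and their midpoint rule when $t=2$. The question is whether the points $x_i$ can be eliminated.

**Theorem 3.** *Let $n\ge1$ and $t=a/b>1$, where $a$ and $b$ are coprime positive integers. Near any regular data, each of $Z^*,Q_1^*,\dots,Q_n^*$ is an algebraic function of degree*
$$D=ab\,(a-b)^{n-1},$$
*with Galois group $\mathfrak S_D$.*

**Corollary 1.** *In the setting of Theorem 3, these functions are expressible in radicals if $t=2$, or if $n=1$ and $t\in\{3,4\}$. In every other case, the least order of a closed form is exactly $D$.*

The root in LFT's single-source formula therefore cannot be removed for any rational $t$ other than 2, 3 and 4. A second source eliminates the exceptions 3 and 4. The degree is independent of the number of sources exactly when $t=1+1/b$. For instance, the heavy-tailed model with $t=3/2$ has degree 6 for every $n$.

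## 5. Discussions

### 5.1. Formulas and Computation

Our lower bounds concern formulas in the sense of Definition 2. They do not imply that numerical solution is hard. Indeed, (2.2) maximizes a concave function, and (2.3) is a small nonsingular system. Particular numerical instances can also have lower degree. What the theorems exclude is a formula valid on an open set of data, however small.

### 5.2. Cases Not Covered

We do not determine the exact degree outside the regular regime, where a piece may carry several points or the lowest demand may be zero. For $k>n+1$, Theorem 2 gives only a lower bound. We make no claim about irrational $t$, or about one source with three or more consecutive moments.

## 6. Concluding Remark

Solving the game from Adverse Nature's side removes the case analysis in the worst-case objective, but it cannot lower the degree of the equilibrium. Consider two or more sources, with either consecutive moments or the mean and one higher moment of rational order. Among these models, LFT's mean-variance model is the only one with a general solution in radicals or elementary functions.

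## References

Arnold, V. I. (1986). Hyperbolic polynomials and Vandermonde mappings. *Functional Analysis and Its Applications*, 20.

Bajaj, C. (1988). The algebraic degree of geometric optimization problems. *Discrete & Computational Geometry*, 3.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Cornilly, D., Rüschendorf, L., and Vanduffel, S. (2018). Upper bounds for strictly concave distortion risk measures on moment spaces. *Insurance: Mathematics and Economics*, 82.

Das, B., Dhara, A., and Natarajan, K. (2021). On the heavy-tail behavior of the distributionally robust newsvendor. *Operations Research*, 69(4).

Guo, J., He, S., Jiang, B., and Wang, Z. (2022). A unified framework for generalized moment problems: a novel primal-dual approach. arXiv:2201.01445.

Harris, J. (1979). Galois groups of enumerative problems. *Duke Mathematical Journal*, 46(4).

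Jansen, K., Haezendonck, J., and Goovaerts, M. J. (1986). Upper bounds on stop-loss premiums in case of known moments up to the fourth order. *Insurance: Mathematics and Economics*, 5(4).

Khovanskii, A. (2014). *Topological Galois Theory*. Springer.

Li, J. Y.-M. (2018). Closed-form solutions for worst-case law invariant risk measures with application to robust portfolio optimization. *Operations Research*, 66(6).

Li, Zehao, Peng, Y., Shao, H., and Teo, C.-P. (2026). The geometry of worst-case distributions: distorted utilities under moment ambiguity. arXiv:2606.24294.

Li, Zhaolin, Fu, Q., and Teo, C.-P. (n.d.). A new method to solve zero-sum games under moment conditions. Working paper.

Nie, J. and Ranestad, K. (2009). Algebraic degree of polynomial optimization. *SIAM Journal on Optimization*, 20(1).

Richter, H. (1957). Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVFM*, 3.

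Scarf, H. (1958). A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press.

Zuluaga, L. F., Peña, J., and Du, D. (2009). Third-order extensions of Lo's semiparametric bound for European call options. *European Journal of Operational Research*, 198(2).

# Online Appendix: Technical Proofs

## Part A: Proofs for Section 2

### Proof of Lemma 1

For feasible $\mathbf Q$, choose numbers $w_i$ with $w_{i+1}-w_i=(r_{i+1}-r_i)Q_i$. Summation by parts turns (2.1) into
$$Z(\theta|\mathbf Q)=p\theta-\max_i(r_i\theta-w_i)-\sum_i\beta_iw_i.$$
Against the distribution with mass $\beta_i$ at $x_i$, every $\mathbf Q$ therefore earns at most $pm_1-\sum_i\beta_ir_ix_i$.

Now take $w_i=u_i$. The lines $r_i\theta-u_i$ are the tangents to $P$ at the points $x_i$. Thus $x_i<Q_i^*<x_{i+1}$, and the maximum of these lines is at most $P$. Against any $F\in\Omega$, the vector $\mathbf Q^*$ earns at least
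$$pm_1-\sum_i\beta_iP(x_i)-\sum_i\beta_iu_i=pm_1-\sum_i\beta_ir_ix_i.$$
This proves optimality and the formula for $Z^*$.

Regular data exist: take $P=\sum_{e\in E}\theta^e$, choose $x$ and $\beta$, and define $r$ and $m$ by (2.3).

At any regular data, $P''(x_i)>0$. A kernel vector $(\xi,h)$ of the Jacobian of (2.3) with respect to $(x,P)$ satisfies
$$P''(x_i)\xi_i+h'(x_i)=0,\qquad\sum_i\beta_ih'(x_i)\xi_i=0.$$
Hence $\sum_i\beta_ih'(x_i)^2/P''(x_i)=0$. So $h'$ has $N\ge|E|$ positive zeros, which forces $h=0$ and $\xi=0$. By the implicit function theorem, the regular set is open and $Z^*$ is analytic on it.

Finally, $Z^*$ is convex in $c$, and every optimal $\mathbf Q$ gives a subgradient with entries $-(Q_i-Q_{i-1})$, where $Q_0=0$. Wherever $Z^*$ is differentiable, the optimizer is therefore unique and
$$Q_i^*-Q_{i-1}^*=-\partial Z^*/\partial c_i.\tag{A-1}$$
Q.E.D.

### Proof of Lemma 2

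Suppose that the function $f$ lies at the end of a chain of order $D-1$. Each field in the chain is closed under differentiation.

Consider an adjoined function $y$ that is algebraic, of degree $e$ over the preceding field. If the step is of type 3, then $y-\operatorname{Tr}(y)/e$ has zero derivatives, so the step is trivial. If it is of type 2, then $y^e/\operatorname{Norm}(y)$ has zero logarithmic derivatives, so the step adjoins a radical. After shrinking the domain and adjoining conjugates, we may thus assume that each step is either purely transcendental or Galois, with a group that is cyclic or contained in $\mathfrak S_{D-1}$.

Let $\mathcal C$ be the class of finite groups that do not have $\mathfrak A_D$ as a section. Since $\mathfrak A_D$ is simple, $\mathcal C$ is closed under subgroups, quotients and extensions. It contains the cyclic groups. It also contains $\mathfrak S_{D-1}$, because $(D-1)!<D!/2$.

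For a finite group $G$, let $O(G)$ be the smallest normal subgroup whose quotient lies in $\mathcal C$. It is characteristic. The closure properties give $O(G')=O(G)$ whenever $G'\trianglelefteq G$ and $G/G'\in\mathcal C$.

Let $L$ be the splitting field of $f$ over $K_0$, and put $G_i=\operatorname{Gal}(LK_i/K_i)$. Then $G_{i+1}\trianglelefteq G_i$ and $G_i/G_{i+1}\in\mathcal C$. Hence $O(G_0)=O(G_s)$, which fixes $f$. Being normal in $G_0$, this subgroup fixes every conjugate of $f$, so it is trivial. Thus $G_0\in\mathcal C$, a contradiction. Q.E.D.

### The Algebraic Setting for Theorems 1 and 3

We write both versions of (2.3) as
$$g(z_i)=r_i\quad(1\le i\le N),\qquad\sum_i\beta_iz_i^e=\bar m_e\quad(e\in\bar E).\tag{A-2}$$

- For Theorem 1, $z_i=x_i$, $\bar E=\{1,\dots,k\}$, $\bar m=m$, and $g$ is a polynomial of degree at most $k-1$.
- For Theorem 3, put $k=2$ and $d=a-b$. Then $x_i=z_i^b$, $\bar E=\{b,a\}$, $(\bar m_b,\bar m_a)=(m_1,m_t)$, and $g\in\operatorname{span}\{1,X^d\}$.

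Scaling $(\beta,\bar m)$ does not change the solutions. We may therefore drop the condition $\sum_i\beta_i=1$ without changing degrees or groups, and work over $K=\mathbb C(\beta,r,\bar m)$. This field has $2N+k$ independent variables. Write $\bar K$ for its algebraic closure and $\operatorname{td}$ for transcendence degree over $\mathbb C$.

For any solution $(z,g)$ over $\bar K$, the field $\mathbb C(\beta,z,g)$ contains $K$. Its $2N+k$ generators are therefore algebraically independent. It follows that the Galois group $G$ of the system acts transitively on the solutions. Their number $D$ equals the number of solutions at generic complex data, all of which are nonsingular. At any data, there are at most $D$ nonsingular solutions. The group $G$ is also the monodromy group of the solutions (Harris 1979).

In each theorem we compute $D$ and establish three facts:

1. $G$ is doubly transitive.
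2. $G$ contains a transposition.
3. $Q_i^*\notin K$ for every $i$.

The first two give $G=\mathfrak S_D$. The third, with (A-1), shows that $Z^*$ is not rational either. A point stabilizer is maximal in $\mathfrak S_D$, so each of these functions has degree $D$ and group $\mathfrak S_D$. For $D\ge5$, Lemma 2 excludes order $D-1$, while the minimal polynomial gives order $D$.

For $E=\{1,2\}$ and $\sum_i\beta_i=1$, the two solutions are $x_i=\mu\pm\sigma(r_i-\bar r)/\Delta$. Here $\mu,\sigma$ are the mean and standard deviation of demand, and $\bar r,\Delta$ are those of $r$ under $\beta$. The two signs give different midpoints $Q_i^*$, which settles this case.

For double transitivity, call $(\beta,z,g,\tilde z,\tilde g)$ a *pair* if $(z,g)$ and $(\tilde z,\tilde g)$ are distinct solutions over $\bar K$. Then $z\ne\tilde z$, since $z$ and $r$ determine $g$. It suffices to show that all pairs are generic points of one irreducible variety. Any two pairs then generate fields that are isomorphic over $K$, and the isomorphism extends to $\bar K$.

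For a pair, define
$$H=\big\{h\in\operatorname{span}_{\bar K}\{X^e:e\in\bar E\}:\ h(z_i)=h(\tilde z_i)\text{ for all }i\big\},\qquad\rho=\dim H.$$

**Lemma 3.** *Every pair satisfies*
$$\operatorname{td}(z,g,\tilde z,\tilde g)\ge N+2k-\rho,\qquad\operatorname{td}(g,\tilde g)\ge2k-\rho.\tag{A-3}$$
*All pairs with $\rho=0$ are generic points of one irreducible variety.*

*Proof.* The $k\times N$ matrix $\Lambda=(z_i^e-\tilde z_i^e)$ has rank $k-\rho$, and $\Lambda\beta=0$. So $\beta$ adds at most $N-k+\rho$ to the transcendence degree, whose total is $2N+k$. This gives the first inequality. The second follows because $\tilde z$ is algebraic over $\mathbb C(z,g,\tilde g)$.

If $\rho=0$, the pair is obtained in three stages. First, $g$ and $\tilde g$ are independent and generic. Second, the $(z_i,\tilde z_i)$ are independent generic points of the curve $g(X)=\tilde g(Y)$. Third, $\beta$ is generic in $\ker\Lambda$. The curve has a smooth projective closure, so it is absolutely irreducible. These stages therefore define one irreducible variety. Q.E.D.

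## Part B: Proofs for Section 3

### Proof of Theorem 1

Let $N\ge k\ge3$, and write $D(N,k)$ for the number of solutions.

**Step 1: Upper bound on the degree.** We use Theorem 2.2 of Nie and Ranestad (2009). For generic polynomials $f_0,\dots,f_k$ of degrees $d_0,\dots,d_k$ in $N\ge k$ variables, the Lagrange system of $f_0$ on $f_1=\dots=f_k=0$ has
$$d_1\cdots d_k\ \mathsf h_{N-k}(d_0-1,\dots,d_k-1)$$
complex solutions. Here $\mathsf h_j$ is the complete homogeneous symmetric polynomial of degree $j$.

System (A-2) is the Lagrange system of $\sum_i\beta_ir_iz_i$ under constraints of degrees $1,\dots,k$. Its nonsingular solutions survive a small generic perturbation of these polynomials. Hence
$$D(N,k)\le k!\,\mathsf h_{N-k}(1,\dots,k-1)=k!\,S(N-1,k-1).$$

**Step 2: Lower bound on the degree.** Fix generic values for all data except $\beta_N$, and set $\beta_N=\varepsilon^k$. We construct two kinds of solutions for small $\varepsilon$.

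*Bounded solutions.* At $\varepsilon=0$, take a solution of the system with $N-1$ points and $k$ moments. Let $z_N$ be any of the $k-1$ roots of $g(X)=r_N$. The Jacobian is block triangular and nonsingular, so these solutions persist. There are $(k-1)D(N-1,k)$ of them, where $D(k-1,k)=0$.

*Unbounded solutions.* Substitute
$$z_N=w/\varepsilon,\qquad g=g_0+\varepsilon vX^{k-1},$$
where $g_0$ has degree at most $k-2$. Let $\gamma$ be its coefficient of $X^{k-2}$. Multiply the equation $g(z_N)=r_N$ by $\varepsilon^{k-2}$. The system is then polynomial in $\varepsilon$.

At $\varepsilon=0$, it says that $(z_1,\dots,z_{N-1},g_0)$ solves the system with $N-1$ points and $k-1$ moments, and that
$$w^k=m_k-\sum_{i<N}\beta_iz_i^k,\qquad vw^{k-1}+\gamma w^{k-2}=0.\tag{B-1}$$
By genericity, $w\ne0$ and $\gamma\ne0$. The Jacobian is again block triangular and nonsingular. This gives $kD(N-1,k-1)$ further solutions.

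We conclude that
$$D(N,k)\ge(k-1)D(N-1,k)+kD(N-1,k-1).$$
The numbers $k!\,S(N-1,k-1)$ satisfy this recurrence with equality, and $D(N,2)=2$. Induction and Step 1 give $D(N,k)=k!\,S(N-1,k-1)$. In particular, the two kinds account for all solutions.

**Step 3: The capacities are not rational.** On an unbounded solution, (B-1) gives $v=-\gamma/w$. With $P(X)=\int_0^Xg$, we obtain
$$u_N=-\frac{\gamma w^{k-1}}{k(k-1)}\,\varepsilon^{-(k-1)}\big(1+O(\varepsilon)\big),$$
while the other $u_i$ stay bounded. Thus $u_N-u_i$ grows like $|\beta_N|^{-(k-1)/k}$, which no rational function does. System (A-2) is invariant under relabeling the points. So $u_{i+1}-u_i\notin K$, and hence $Q_i^*\notin K$, for every $i$.

**Step 4: Double transitivity.** A generic polynomial $f$ of degree at least two has simple critical points with distinct critical values. Its monodromy group is therefore symmetric. Consequently, no field lies strictly between $\bar K(f(X))$ and $\bar K(X)$, and $(f(X)-f(Y))/(X-Y)$ is irreducible.

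Consider a pair with $\rho\ge1$. Let $h\in H$ be monic of least degree $e$. Since $z\ne\tilde z$,
$$2\le e\le k-\rho+1.\tag{B-2}$$

*Claim: the curves $g(X)=\tilde g(Y)$ and $h(X)=h(Y)$ have no common component.*

Suppose they have one, and work in its function field. The field $\bar K(g(X),h(X))$ is either $\bar K(X)$ or $\bar K(g(X))$.

In the first case, $X=\ell(Y)$ for a rational function $\ell$. Then $g\circ\ell=\tilde g$ and $h\circ\ell=h$. Comparing degrees and poles shows that $\ell$ is affine.

In the second case, $h=\phi\circ g$ for a polynomial $\phi$, which is affine because $e\le k<2(k-1)$. Then $h(Y)=\phi(\tilde g(Y))$, so $\tilde g=g$. The same two identities thus hold with $\ell$ the identity map.

If $\ell$ is the identity, (A-3) gives $\rho\ge k$, contradicting (B-2). Otherwise, $h\circ\ell=h$ shows that the slope of $\ell$ is a root of unity, so $\operatorname{td}(g,\tilde g)\le k+1$. By (A-3) and (B-2), $\rho=k-1$ and $e=2$. Hence $\ell(Y)=2s-Y$, where $s$ is the critical point of $h$, and each $\tilde z_i$ is $z_i$ or $2s-z_i$.

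The first inequality in (A-3) now shows that $z,g,s$ are algebraically independent. This excludes $\tilde z_i=z_i$, which would give $g(z_i)=g(2s-z_i)$. So $\tilde z_i=2s-z_i$ for all $i$. For each $f\in H$, the polynomial $f(X)-f(2s-X)$ has at least $2N>k$ zeros, so $f$ is even about $s$. Therefore $\rho\le\lfloor k/2\rfloor<k-1$, a contradiction. The claim follows.

By the claim, every $(z_i,\tilde z_i)$ is algebraic over $\mathbb C(g,\tilde g,h)$. The polynomial $h$ has $e-1\le k-\rho$ free coefficients. Hence (A-3) gives
$$\operatorname{td}(g,\tilde g)\ge N+k.\tag{B-3}$$
This is impossible if $N>k$. In that case every pair has $\rho=0$, and Lemma 3 applies.

Now let $N=k$. Then $\rho\ge1$, because $\Lambda\beta=0$. Since $r,z,\tilde z$ determine $g$ and $\tilde g$, (A-3) gives
$$2k-\rho\le\operatorname{td}(z,\tilde z)\le\operatorname{td}(z,h)\le k+e-1\le2k-\rho.$$
So $e=k-\rho+1$, and $z$ and the free coefficients of $h$ are algebraically independent.

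Let $I=\{i:z_i\ne\tilde z_i\}$. The points $(z_i,\tilde z_i)$ with $i\in I$ are independent generic points of the irreducible curve
$$C_h:\ \frac{h(X)-h(Y)}{X-Y}=0.$$
Map $C_h$ into $k$-space by $(X^j-Y^j)_{j=1}^k$, and let $V$ be the linear span of the image. Up to $\dim V$ independent generic points of the image are linearly independent. The columns of $\Lambda$ indexed by $I$ are dependent, because all $\beta_i\ne0$. Hence $|I|>\dim V$, and these columns span $V$.

It follows that every $f\in H$ satisfies $f(X)=f(Y)$ on all of $C_h$, so it is a polynomial in $h$. Thus $k-e+1=\rho=\lfloor k/e\rfloor$, which implies $(e-1)(k-e)\le0$. We obtain $e=k$, $\rho=1$ and $|I|=k$.

Every pair is therefore obtained by choosing a generic monic $h$ of degree $k$ with $h(0)=0$, then $k$ independent generic points of $C_h$, then a generic $\beta$ on the line $\ker\Lambda$, and finally a generic $r$. These stages define one irreducible variety. So $G$ is doubly transitive.

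By (A-3) and (B-3), we have also shown that $g$ and $\tilde g$ are algebraically independent in every pair, for every $N\ge k$.

**Step 5: A transposition when $N>k$.** Apply the last observation to the system with $N-1$ points. At generic data, the polynomials $g$ of its solutions have simple critical points, and all their critical values are distinct.

Let $r_N$ travel around a small circle enclosing exactly one of these values. At $\varepsilon=0$, all solutions of Step 2 remain nonsingular along the circle. Exactly two bounded solutions are exchanged. The unbounded solutions are fixed, because their limiting equations do not involve $r_N$. By compactness and the implicit function theorem, the same permutation occurs for small $\varepsilon\ne0$. These are all $D$ solutions, so the permutation is a transposition.

**Step 6: A transposition when $N=k$.** Fix a generic $\beta$, so that its subset sums are distinct. The solutions correspond to the points in a fiber of
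$$\pi:\mathbb C^k\to\mathbb C^k,\qquad\pi(z)=\Big(\sum_i\beta_iz_i^e\Big)_{e=1}^k.$$
Grouping equal coordinates and using the Vandermonde determinant gives $\pi^{-1}(0)=\{0\}$. By homogeneity, $\pi$ is finite. Its Jacobian is $k!\prod_i\beta_i\prod_{i<j}(z_j-z_i)$.

Let $m$ be a generic point of the hypersurface $B=\pi(\{z_1=z_2\})$. Every critical point over $m$ has exactly $k-1$ distinct coordinates. It lies on a hyperplane $z_i=z_j$ whose image is $B$, and the restriction of $\pi$ to that hyperplane is an immersion there. So the image of $d\pi$ is the tangent space $T_mB$.

Let $(y_e)$ be a nonzero covector annihilating $T_mB$. The $k-1$ distinct coordinates must be the roots of $\sum_e ey_eX^{e-1}$. The total weight at each root is determined by $\sum_i\beta_i$ and $m_1,\dots,m_{k-2}$. Since the subset sums are distinct, these weights determine which coordinates equal which root. The critical point over $m$ is therefore unique.

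At this point, the Jacobian vanishes to first order, and $\pi$ restricts to an immersion on the critical hyperplane. It is thus a simple fold. A small loop around $B$ exchanges two solutions and fixes the others. Q.E.D.

### Proof of Example 1

Here $\beta=(1/2,1/3,1/6)$. Put $y=x_3-2$ and $w=x_2-x_1$. Eliminating the mean from the moment conditions gives
$$w^2=5-y^2,\qquad w^3=\tfrac{25}2+15y-7y^3.$$
With $v=2y$, eliminating $w$ gives the polynomial $f$ in (3.1). Equation (2.4) then gives the stated value. The indicated root yields $x\approx(1.083,2.519,3.714)$ and $P''(\theta)\approx3.03+0.64\theta$, so the data are regular.

The polynomial $f(v-1)$ is Eisenstein at 3, so the Galois group is transitive. We have the following factorizations into irreducibles:
$$f\equiv(v+2)(v^2+2v+3)(v^3+3v^2+5v+2)\pmod7,$$
$$f\equiv v^2(v^4+2v^2+2v+1)\pmod5.$$
The first gives a 3-cycle. Since $f(0)=40$, the second lifts over $\mathbb Q_5$ to an Eisenstein quadratic times an unramified quartic. Their splitting fields are linearly disjoint, which gives a transposition and a 4-cycle.

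The 3-cycle excludes blocks of size two, and the 4-cycle excludes blocks of size three. A primitive group with a transposition is symmetric, so the group is $\mathfrak S_6$. Finally, $Z^*$ is irrational, since otherwise $v$ would satisfy a rational cubic. Hence $\mathbb Q(Z^*)=\mathbb Q(v)$. Q.E.D.

### Proof of Theorem 2

Let $j$ attain the maximum that defines $D$. We prove the following by induction on $l\ge j$. With the first $l$ moments, there is a connected open set $U_l$ of data on which $\mathbf Q^*$ is unique and $Z^*,Q_1^*,\dots,Q_n^*$ are analytic algebraic functions whose Galois groups have $\mathfrak A_D$ as a section. Theorem 1 gives the case $l=j$, and Lemma 2 finishes the proof at $l=k$.

**Step 1: Letting the highest moment grow.** Fix data in $U_{l-1}$. Write $\Omega_l$ and $W_l(\mathbf Q)$ for the ambiguity set and worst-case profit with $l$ moments.

The vector $(m_1,\dots,m_{l-1})$ is interior to the feasible moment set. All nearby vectors can therefore be represented on a fixed finite support. An atom of mass $M/x^l$ at a large point $x$ has a negligible effect on the lower moments, and this effect can be compensated on that support. Since $M$ is arbitrary and $\Omega_{l-1}$ is convex, every sufficiently large $l$-th moment occurs in $\Omega_{l-1}$.

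By Richter (1957), the expectations of finitely many integrable functions can be matched by a distribution with at most one more atom than there are functions. So finitely supported distributions suffice in the definition of $W_{l-1}(\mathbf Q)$.

Let $F\in\Omega_{l-1}$ be finitely supported, with $l$-th moment $M<m_l$. For small $\eta>0$, choose $F_\eta\in\Omega_{l-1}$ with $l$-th moment $M+(m_l-M)/\eta$. Then $(1-\eta)F+\eta F_\eta\in\Omega_l$. The payoff is bounded in $\theta$, so letting $\eta\to0$ gives
$$W_{l-1}(\mathbf Q)\le W_l(\mathbf Q)\le\int Z(\theta|\mathbf Q)\,dF.$$
Thus $W_l\to W_{l-1}$ as $m_l\to\infty$. These functions are concave and uniformly Lipschitz, and the limit has a unique maximizer. Hence their maximizers and maximum values converge.

**Step 2: Passing the group to the limit.** Richter's theorem and quantifier elimination show that $Z^*$ is semialgebraic in the data. We apply analytic cylindrical decomposition (Bochnak et al. 1998). It gives a connected open set $U'\subset U_{l-1}$ and a continuous function $\psi$ on $U'$ such that $Z^*$ is analytic and algebraic on
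$$U_l=\{(\omega,m_l):\omega\in U',\ m_l>\psi(\omega)\}.$$
By (A-1), $\mathbf Q^*$ is unique, analytic and algebraic there.

Let $f_l$ be one of these functions, and let $f_{l-1}$ be its limit from Step 1. Let $K'$ be the rational function field of the data other than $m_l$. The Puiseux expansion of $f_l$ in $1/m_l$ has no negative powers, and its constant term is $f_{l-1}$. Thus $f_{l-1}$ lies in the residue field of the splitting field of $f_l$ at a place above $m_l=\infty$.

This residue field is Galois over $K'$, and its group is a quotient of the decomposition group. The Galois group of $f_{l-1}$ is therefore a section of that of $f_l$. This completes the induction. Q.E.D.

## Part C: Proofs for Section 4

### Proof of Theorem 3

Assume $t\ne2$, and recall that $d=a-b$. The integers $a,b,d$ are pairwise coprime.

**Step 1: The degree.** Fix a generic $r$, and define
$$\Gamma=\big\{[z]\in\mathbb P^{N-1}:(z_1^d,\dots,z_N^d)\in\operatorname{span}\{(1,\dots,1),r\}\big\}.$$
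At most one coordinate vanishes at any point of $\Gamma$. Choose two coordinates that include the vanishing one, if there is one. The others are $d$-th roots of nonzero linear combinations of the $d$-th powers of these two. So $\Gamma$ is a smooth complete intersection curve of degree $d^{N-2}$, and in particular it is irreducible.

Put
$$M=\sum_i\beta_iz_i^b,\qquad T=\sum_i\beta_iz_i^a,\qquad R=T^b/M^a.$$
The vectors $(z_i^b)$ and $(z_i^a)$ are nonzero, and they are linearly independent at all but finitely many points of $\Gamma$. So the weights $\beta$ for which $M$ and $T$ have a common zero form a set of dimension at most $N-1$. For generic $\beta$, the map $R:\Gamma\to\mathbb P^1$ therefore has degree $ab\,d^{N-2}$.

Since $a$ and $b$ are coprime, each point with $R=m_t^b/m_1^a$ has exactly one representative with $M=m_1$ and $T=m_t$. At generic data these representatives are the solutions of (A-2). Hence $D=ab\,d^{n-1}$.

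**Step 2: A transposition.** Near $o=[1:\dots:1]$, parametrize $\Gamma$ by $z_i=(1+sr_i)^{1/d}$. Let $\Delta^2\ne0$ be the variance of $r$ under the normalized weights. Expansion gives
$$R(o)=\Big(\sum_i\beta_i\Big)^{-d},\qquad\log\frac{R}{R(o)}=\frac{ab}{2d}\,\Delta^2s^2+O(s^3).$$
So $o$ is a simple critical point of $R$.

Suppose that, for generic $\beta$, another critical point has the same value. Choose it locally as an analytic function $z(\beta)$, scaled so that $M=T=\sum_i\beta_i$. Differentiate the identity $\log R=-d\log\sum_i\beta_i$ with respect to $\beta_i$. The term from the motion of $z$ vanishes by criticality, which leaves
$$bz_i^a-az_i^b=-d.$$
So $z$ is locally constant. The identities $\sum_i\beta_i(z_i^b-1)=\sum_i\beta_i(z_i^a-1)=0$ then force $z_i^a=z_i^b=1$. Thus $[z]=o$, a contradiction. A small loop around $R(o)$ therefore induces a transposition.

**Step 3: Double transitivity.** A pair cannot have $\rho=2$, since this would give $z=\tilde z$. Suppose that $\rho=1$. Then $H$ is spanned by $h=X^a-\kappa X^b$ or by $h=X^b$. Write the curve $g(X)=\tilde g(Y)$ as
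$$X^d=\lambda Y^d+\nu,\qquad\lambda\ne0.$$
We show that it has no component in common with $h(X)=h(Y)$.

- If $\nu=0$, a common component is a line $X=\zeta Y$ with $h(\zeta Y)=h(Y)$. Then $\zeta$ is a root of unity and $\tilde g(Y)=g(\zeta Y)$. This contradicts the bound $\operatorname{td}(g,\tilde g)\ge3$ in (A-3).
- If $\nu\ne0$ and $d\ge2$, the curve is irreducible. It is invariant under $X\mapsto\zeta X$ for a primitive $d$-th root of unity $\zeta$. Since $h(\zeta X)=\zeta^bh(X)$ and $\zeta^b\ne1$, the equation $h(X)=h(Y)$ cannot hold on all of it.
- If $\nu\ne0$ and $d=1$, a common component gives $h(\lambda Y+\nu)=h(Y)$. Here $b\ge2$, because $t\ne2$. So zero is the only multiple root of $h$, which forces $\nu=0$, a contradiction.

Thus $z$ and $\tilde z$ are algebraic over $\mathbb C(g,\tilde g,h)$, which has transcendence degree at most 5. By (A-3), $N+3\le5$. For $N\ge3$, every pair therefore has $\rho=0$, and Lemma 3 applies.

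For $N=2$, we have $\rho=1$ because $\Lambda\beta=0$. Since $r,z,\tilde z$ determine $g$ and $\tilde g$, (A-3) gives $\operatorname{td}(z,\tilde z)\ge3$. So $h=X^a-\kappa X^b$, with $\kappa,z_1,z_2$ algebraically independent.

Neither column of $\Lambda$ vanishes, since otherwise both would. Hence $s_i=\tilde z_i/z_i\ne1$, and the $(z_i,s_i)$ are independent generic points of
$$z^d=\kappa\,\frac{1-s^b}{1-s^a}.\tag{C-1}$$
The right side has a simple pole, so this curve is absolutely irreducible by Eisenstein's criterion. Finally, $\beta$ is generic on the line $\ker\Lambda$, and $r$ is generic. All pairs are thus generic points of one irreducible variety.

**Step 4: The capacities are not rational.** By (4.1),
$$Q_i^*=\frac da\cdot\frac{z_{i+1}^a-z_i^a}{z_{i+1}^d-z_i^d}.$$
If $Q_i^*\in K$, this expression takes the same value at $z$ and $\tilde z$ on the whole variety of pairs.

For $N\ge3$, the variety of tuples $(z,g,\tilde z,\tilde g)$ in Lemma 3 is invariant under $\tilde z\mapsto\lambda\tilde z$, $\tilde g(Y)\mapsto\tilde g(Y/\lambda)$. This fixes the first value and multiplies the second by $\lambda^b$, so they cannot be identically equal.

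For $N=2$, let $s_2$ in (C-1) tend to a primitive $a$-th root of unity $\zeta$, keeping $\kappa,z_1,s_1$ fixed. Then $z_2\to\infty$, and the ratio of the two values tends to $\zeta^b\ne1$. In both cases $Q_i^*\notin K$. Q.E.D.

### Proof of Corollary 1

The inequality $ab(a-b)^{n-1}\le4$ holds exactly when $(a,b)=(2,1)$, or when $n=1$ and $(a,b)$ is $(3,1)$ or $(4,1)$. Equations of degree at most four are solvable in radicals. In all other cases $D\ge5$. Theorem 3 and Lemma 2 then exclude order $D-1$, while the minimal polynomial gives order $D$. Q.E.D.
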